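# A Short Proof of Convergence and Compositional Generalization for Two-Head Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-head softmax Transformer trained by stochastic gradient descent (SGD) can learn, in context, tasks made of two independent component mappings. This is the main theorem of Anonymous (2027), whose proof controls fifteen blocks of each attention matrix entry by entry and keeps every pair of query classes synchronized. We give a much shorter, self-contained proof. One quadratic potential per head controls all unwanted attention scores, and a sharp-minimum inequality handles the value parameters. The argument also weakens the hypotheses: the batch size need not scale as $\epsilon^{-2}$, the value parameters converge in time linear in the number of patterns, and no coverage condition on the training tasks is needed.

## 1 Introduction

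In in-context learning (ICL), a model reads labeled examples and labels a new query without changing its weights (Garg et al., 2022). When each input has two latent components, a natural solution assigns one attention head to each. Anonymous (2027), called *the source paper* below, states in its Theorem 1 that joint SGD on attention and value parameters finds this solution. The required context length is nearly linear in the number $M$ of patterns per component.

The mechanism is simple. If a head gives mass $p$ to the examples matching the query, their logit grows at a rate proportional to $p(1-p)^2$. The work lies in showing that sampling noise, finite contexts and irrelevant features do not disturb this growth. The source paper's proof, the only one we know, takes ten lemmas, two propositions and more than 300 numbered displays. *Can all these disturbances be controlled by one quantity?*

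### 1.1 Our Contributions

We show that they can. Table 1 compares the two arguments.

- **A short proof of the full theorem.** We use five lemmas and one induction. The only outside tools are Chernoff's bound and the discrete Gronwall inequality.
- **Weaker hypotheses.** We remove the task coverage condition, the $\epsilon^{-2}$ term in the batch size, and a logarithm in the step size. The value phase becomes shorter by a factor of order at least $M$.

Table 1: The two proofs, with $\lambda=\eta_{\rm v}\gamma^2$.

| Step | Source paper | This paper |
|---|---|---|
| Value parameters | Gram conditioning, contraction, clipping | One projection inequality |
| Length of value phase | $O(M^2\lambda^{-1}\log(M/\lambda))$ | $O(M/\lambda)$ |
| Unwanted scores | Entrywise bounds on fifteen blocks and on wrong-class scores | One potential |
| Synchronization | Pairwise couplings and excursion bounds | One term of that potential |
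| Accumulated noise | Martingales for all entries and class pairs | One scalar martingale per head |

### 1.2 Other Related Works

**Training dynamics of softmax attention.** We keep several ideas of the source paper: its two-phase plan, its optimality margins for the values, the cancellation of centered features, the restoring drift for $p>1/2$, the use of inverse and squared odds to measure progress, and the summability of the squared signal. We invoke none of its lemmas. The class-logit gradient in Lemma 1 already appears in Huang et al. (2024), who study population gradient descent for one head with fixed values. Musat et al. (2026) and Zhang et al. (2026) confine population dynamics to low-dimensional subspaces in other attention models. Our potential is a weighted squared distance to an affine subspace of this kind.

**Optimization and probability.** Finite termination of projected gradient descent at a sharp minimum is classical (Polyak, 1987; Burke & Ferris, 1993). So are squared-distance potentials for stochastic approximation (Robbins & Siegmund, 1971), exponential supermartingales (Freedman, 1975), and the variance of a permutation sum (Hoeffding, 1951). Reid et al. (2012) study convexity of multiclass losses composed with a link function. We prove the special cases we need.

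## 2 Problem Formulation

A prompt $P$ contains examples $(x_\ell,y_\ell)_{\ell\le L}$ and a query $x$ with hidden label $y$. Labels have two blocks.

**Multi-head attention model.** With parameters $\Psi=(W_1,W_2,\alpha,\beta)$, the prediction is

$$F(\Psi;P)=\sum_{h=1}^2\begin{bmatrix}\alpha_hI&0\\0&\beta_hI\end{bmatrix}\sum_{\ell=1}^L\operatorname{softmax}_\ell\big(x_\ell^\top W_hx\big)\,y_\ell .\tag{1}$$

Both $\alpha$ and $\beta$ lie in $\mathcal V=\{w\in\mathbb R^2:w\ge0,\ w_1+w_2\le1\}$.

**Training objective.** The loss of a prompt is $\frac12\|F(\Psi;P)-y\|^2$. Its average over all training prompts is $\mathcal L(\Psi)$.

## 3 Theoretical Results

### 3.1 Main Results and Insights

**(I1) The specialized values are a sharp minimum.** The batch loss grows linearly as $\alpha$ leaves $(1,0)$ within $\mathcal V$. Projected SGD therefore reaches this vertex in finitely many steps and stays there.

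**(I2) The Frobenius norm suffices.** In dictionary coordinates, inputs have bounded norm and second moment $O(1/M)$. A small Frobenius error thus changes every score only slightly, and changes a typical score much less.

**(I3) Nonconvexity lasts a bounded time.** The loss is convex in the class logits once the correct class has most of the attention. Before then, the potential is amplified only by a constant factor.

### 3.2 Data Model and Parameterization

The setting is that of the source paper.

**Data and tasks.** Collect the embedded input patterns in $D=[P_\mu,P_e,P_{z_\mu},P_{z_e}]$. The blocks have $M,M,M_z,M_z$ columns, $D^\top D=\gamma^2I$, and $M_z\ge c^2M$. Each input is

$$x_\ell=D\phi_\ell,\qquad \phi_\ell=(\mathbf e_{j_\ell},\ \mathbf e_{i_\ell},\ \kappa_\ell\mathbf e_{k_\ell},\ \kappa'_\ell\mathbf e_{k'_\ell}),\tag{2}$$

where the $\mathbf e$'s are standard basis vectors. The *$\mu$-class* $j_\ell$ and *$e$-class* $i_\ell$ are uniform on $[M]$. The indices $k_\ell,k'_\ell$ are uniform on $[M_z]$, and $\kappa_\ell,\kappa'_\ell$ are uniform on $[-c,c]$. All are independent. The query $x=D\phi$ has the same law. We write its variables without subscripts and call its $\mu$-class $q$.

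A task is a pair of bijections, from the $\mu$-classes and from the $e$-classes, onto two families of $M$ orthogonal output patterns of norm $\gamma$. A label stacks the two images.

**Training setting.** Each of $T$ steps uses a fresh batch of $B$ prompts. The matrices $W_h$ take an SGD step of size $\eta_{\rm att}$. Simultaneously, $\alpha$ and $\beta$ take a projected SGD step of size $\eta_{\rm v}$.

We cover independent prompts, as in the source paper's main text, and balanced batches, as in its appendix. A balanced batch consists of $B/M$ independent blocks. The query classes in a block are $(q,\varsigma(q))_{q\in[M]}$ for a uniform permutation $\varsigma$.

**Initialization.** For $\theta>0$, set $\alpha(0)=\beta(0)=0$ and

$$W_1(0)=\theta\gamma^{-4}(P_\mu P_\mu^\top+P_{z_\mu}P_{z_\mu}^\top),\qquad W_2(0)=\theta\gamma^{-4}(P_eP_e^\top+P_{z_e}P_{z_e}^\top).$$

### 3.3 Formal Theoretical Results

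**Theorem 1 (Convergence and compositional generalization).** *There is an absolute constant $C_*$, and for each $\theta>0$ a constant $K=K(\theta)$, with the following property. Let $M\ge2$, $c\in[0,1/2]$, $\epsilon>0$ and $\delta\in(0,1)$. Suppose*

$$0<\eta_{\rm v}\le\frac1{2\gamma^2},\quad 0<\eta_{\rm att}\le\frac{\eta_{\rm v}}{K\gamma^4},\quad B\ge KM\log\frac{MT}\delta,\quad L\ge KM\log\frac{MBT}\delta,\tag{3}$$

$$T\ge\frac{KM}{\eta_{\rm v}\gamma^2}+\frac{C_*M}{\eta_{\rm att}\gamma^6}\Big((M-1)e^{-\theta}+\frac1\epsilon\Big).\tag{4}$$

*Then, with probability at least $1-\delta$ over the $BT$ training prompts:*

(i) ***Training convergence.*** *$\mathcal L(\Psi(T))\le2\gamma^2\epsilon$.*

(ii) ***Compositional generalization.*** *Every regular prompt of every task, seen or unseen, satisfies $\frac12\|F(\Psi(T);P)-y\|^2\le2\gamma^2\epsilon$.*

*Regularity, defined in Appendix A.2, depends only on the inputs of the prompt. A fresh prompt is regular with probability at least $1-\delta/(4BT)$.*

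**Remark 1 (Relation to the source theorem).** The source paper also lets constants depend on $\theta$ (its Appendix A.5). Its conditions on $B$, $L$ and the step sizes imply (3). For $\epsilon\le1$, the right side of (4) is within its iteration bound

$$O\Big(\frac{M^2}{\eta_{\rm v}\gamma^2}\log\frac{CM}{\eta_{\rm v}\gamma^2}+\frac M{\eta_{\rm att}\gamma^6}\Big(\max\{(M-1)e^{-7\theta/8}-1,0\}+\frac1\epsilon\Big)\Big).$$

For $\epsilon>1$ there is nothing to prove, since the loss never exceeds $2\gamma^2$. Theorem 1 therefore contains the source theorem.

**Remark 2 (Test prompts).** Any version of (ii) must exclude some prompts. If the query's class is absent from the context, every $\Psi$ has loss at least $\gamma^2/2$. The source proof likewise works on a concentration event (its Lemma 6). If $C_*$ is replaced by $16e^\theta C_*$, our bound holds for *every* prompt in which each of the two query classes occurs at least $L/(2M)$ times.

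## 4 Conclusion

The convergence theorem follows from a sharp minimum for the values, a scalar recursion for each attention margin, and one potential for everything else. We have not optimized $K(\theta)$, and we do not treat the source paper's separate out-of-domain theorem.

## A Appendix

### A.1 Proof summary

In Phase I the values reach their vertices while attention barely moves (Lemmas 2 and 3). In Phase II the attention margins grow as long as a potential $V$ is small (Lemma 4). Their growth in turn bounds the total increase of $V$ (Lemma 5 and Proposition 1).

**Conventions.** Norms are Euclidean or Frobenius unless marked. The constants $C$, and those in $\lesssim$ and $\asymp$, depend only on $\theta$. They do not depend on the following three numbers, which are chosen in this order as functions of $\theta$:

1. a small radius $\rho\le\min\{1/14,\theta/56\}$;
2. a large threshold $M_0\ge2$;
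3. the large constant $K$.

Put $u=\log(8T/\delta)$, so that $Mu/B\le3/K$. We argue for head 1 and $\alpha$. Exchanging the components gives each statement for head 2 and $\beta$, and our failure probabilities count both.

### A.2 Setup and notation

Let $A_h=D^\top W_hD$, $\eta=\eta_{\rm att}\gamma^6$ and $\lambda=\eta_{\rm v}\gamma^2$, so $K\eta\le\lambda\le1/2$. Let $\pi,\tilde\pi\in\mathbb R^M$ be the attention masses that heads 1 and 2 give to the $\mu$-classes. By orthogonality of the outputs, the prompt loss is $\gamma^2$ times

$$\tfrac12\|\mathbf e_q-\alpha_1\pi-\alpha_2\tilde\pi\|^2+\big(\text{the same term for the $e$-classes and }\beta\big).\tag{5}$$

This does not involve the task, so no coverage condition is needed. Since $D^\top D=\gamma^2I$, training is SGD on (5) with step $\eta$ for $A_h$ and step $\lambda$ for the values.

Write $A=A_1$. Token $\ell$ has score $\phi_\ell^\top A\phi$. At initialization this equals $\theta\mathbf 1\{j_\ell=q\}+\zeta_\ell$, where $\zeta_\ell=\theta\kappa_\ell\kappa\mathbf 1\{k_\ell=k\}$. A feature vector has at most four nonzero entries, and each coordinate has second moment at most $1/M$. We record

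$$\|\phi\|^2\le3,\qquad\mathbb E\,\phi\phi^\top\preceq\tfrac4MI,\qquad|\zeta_\ell|\le\theta/4,\qquad\mathbb E[\zeta_\ell^2\mid\phi]\le\theta^2/M.\tag{6}$$

**Gradient.** The values are *specialized* if $\alpha=\alpha^*:=(1,0)$ and $\beta=(0,1)$. In that case $A$ enters (5) only through

$$f_q(z)=\tfrac12\|\mathbf e_q-\operatorname{softmax}(z)\|^2,\qquad z_j=\log\sum_{\ell:j_\ell=j}\exp(\phi_\ell^\top A\phi).$$

Put $h=-\nabla f_q$, whose entries sum to zero. Let $\hat\phi_j$ be the attention-weighted mean of the $\phi_\ell$ in class $j$. The negative gradient of $f_q$ in $A$ is

$$G=\sum_jh_j(z)\,\hat\phi_j\phi^\top.\tag{7}$$

**Margins.** Using the first $M\times M$ block of $A$, define

$$a_q=A_{qq}-\frac1{M-1}\sum_{j\ne q}A_{jq},\qquad o(a)=\frac{e^a}{M-1},\qquad p=\frac o{1+o},\qquad g=p(1-p)^2.$$

Write $o_q,p_q,g_q$ for the values at $a_q$. Write $\bar g$ and $\overline{g^2}$ for the averages of $g_q$ and $g_q^2$ over $q$.

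**The data event.** A prompt is *regular* if, for every $j$, the count $N_j=\#\{\ell:j_\ell=j\}$ and the sum $\sum_{\ell:j_\ell=j}e^{\zeta_\ell}$ are within a factor $e^{\pm\rho}$ of their means given the query, and likewise for head 2. These means do not depend on $j$. By Chernoff's bound, regularity fails with probability at most $8Me^{-\rho^2L/(CM)}\le\delta/(4BT)$.

Let $\mathcal E$ be the event that all training prompts are regular and that the queries $\phi^{(n)}$ of every batch satisfy

$$\text{each class occurs at least }\frac B{2M}\text{ times},\qquad\sum_n(\phi_r^{(n)})^2\le\frac{4B}M\ \text{ for every coordinate }r.\tag{8}$$

Class counts are binomial or exactly $B/M$. For perturbation coordinates, the sums in (8) have means at most $B/M$ each and at most $B$ in total. Merge these coordinates into at most $M+1$ groups of mean at most $2B/M$. Chernoff's bound for classes and groups shows that (8) fails in some batch with probability at most $CMTe^{-B/(8M)}\le\delta/4$. Thus $\mathbb P(\mathcal E)\ge1-\delta/2$.

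### A.3 Gradient and curvature of the class loss

For $v\in\mathbb R^M$, define the seminorm $[v]_q$ by $[v]_q^2=\frac1{M-1}\sum_j(v_j-v_q)^2$.

**Lemma 1.** *Let $a\ge0$, and suppose the entries of $z-a\mathbf e_q$ lie in an interval of length $r$. Put $\pi=\operatorname{softmax}(z)$. With constants depending only on $r$:*

(a) *$h_q(z)\asymp g(a)$ and $\|h(z)\|_1\lesssim g(a)$;*

(b) *$|v^\top\nabla^2f_q(z)\,v'|\lesssim g(a)[v]_q[v']_q$;*

(c) *if $\pi_q\ge2/3$, then $v^\top\nabla^2f_q(z)\,v\gtrsim g(a)[v]_q^2$.*

*Proof.* Let $p=p(a)\ge1/M$. Then $\pi_q\asymp p$, and $\pi_j\asymp\frac{1-p}{M-1}\le2p(1-p)$ for $j\ne q$. Hence

$$m:=\langle\mathbf e_q-\pi,\pi\rangle=\sum_{j\ne q}\pi_j(\pi_q-\pi_j)$$

satisfies $|m|\lesssim p(1-p)$. Let $\bar v=\langle\pi,v\rangle$. In direction $v$, the first two derivatives of $\pi_j$ are $\pi_j(v_j-\bar v)$ and $\pi_j((v_j-\bar v)^2-\operatorname{Var}_\pi v)$. Therefore

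$$h_j=\pi_j(\mathbf 1\{j=q\}-\pi_j-m),\qquad v^\top\nabla^2f_q\,v=\sum_j\pi_j(v_j-\bar v)^2\big(2\pi_j-\mathbf 1\{j=q\}+m\big).\tag{9}$$

For (a), $h_q=\pi_q\|\mathbf e_q-\pi\|^2\asymp g$, and $|h_j|\lesssim\pi_jp(1-p)$ for $j\ne q$.

For (b), shift $v$ so that $v_q=0$. Then $|\bar v|\lesssim(1-p)[v]_q$, so the term $j=q$ in (9) is $O(g[v]_q^2)$. In the other terms the last factor is $O(p(1-p))$, and $\sum_{j\ne q}\pi_j(v_j-\bar v)^2\lesssim(1-p)[v]_q^2$. This proves (b) for $v'=v$, and polarization gives the rest.

For (c), each last factor in (9) is at least $m\ge(1-\pi_q)/3$. Also $\operatorname{Var}_\pi v\ge\pi_q\sum_j\pi_j(v_j-v_q)^2\gtrsim p(1-p)[v]_q^2$. ∎

### A.4 The potential

Let $\mathbf u_q=\mathbf e_q-\mathbf 1/M\in\mathbb R^M$, padded with zeros when used as a feature vector. Let $\bar\phi_q=\mathbb E[\phi\mid q]=(\mathbf e_q,\mathbf 1/M,0,0)$. The signal direction of class $q$ is $E_q=\mathbf u_q\bar\phi_q^\top$, and $\langle E_q,E_j\rangle=\mathbf 1\{q=j\}-M^{-2}$. Decompose

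$$A-A(0)=b\sum_qE_q+\sum_qd_qE_q+R,\qquad\sum_qd_q=0,\qquad R\perp E_1,\dots,E_M.$$

The three terms are orthogonal, and the second has norm $\|d\|$. They represent common progress, differences between classes, and everything else. Define

$$V=\|R\|^2+\omega\|d\|^2,\qquad U=R+\omega\sum_qd_qE_q,\qquad\omega=\begin{cases}1,&M\le M_0,\\M^{-3/2},&M>M_0.\end{cases}\tag{10}$$

For large $M$, the small weight lets classes learn at different speeds. Since $\omega\le1$, we have $\|U\|^2\le V\le\|A-A(0)\|^2$. Moreover,

$$\langle U,E_q\rangle=\omega d_q,\qquad V(A+\Delta)\le V(A)+2\langle U,\Delta\rangle+\|\Delta\|^2.\tag{11}$$

Put $b_q=\theta+b+(1-\omega)d_q$, so that $A=A(0)+\sum_q(b_q-\theta)E_q+U$. Since $\phi_\ell^\top E_j\phi=(\mathbf 1\{j_\ell=j\}-\frac1M)(\mathbf 1\{q=j\}+\frac1M)$, the scores are

$$\phi_\ell^\top A\phi=b_q\mathbf 1\{j_\ell=q\}+\frac{1-\omega}Md_{j_\ell}+\zeta_\ell+\phi_\ell^\top U\phi+\text{const},\tag{12}$$

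where the constant does not depend on $\ell$.

Call $A$ *admissible* if $V\le\rho^2$ and $\min_qa_q\ge\theta/2$. In that case $|d_j|/M\le\rho$ and $|\phi_\ell^\top U\phi|\le3\rho$. Also $|a_q-b_q|\le2\rho$, because $a_q-b_q$ is the $q$-th margin of $U$. Writing $\pm$ for an entrywise error bound,

$$\begin{aligned}\phi_\ell^\top A\phi&=a_q\mathbf 1\{j_\ell=q\}+\zeta_\ell+\text{const}\pm6\rho&&\text{on every prompt},\\ z&=a_q\mathbf e_q+\text{const}\pm7\rho&&\text{on every regular prompt}.\end{aligned}\tag{13}$$

On regular prompts, Lemma 1 thus applies with $a=a_q$ and $r=1$.

### A.5 Value convergence and handoff

**Lemma 2 (Sharp minimum).** *Fix $\Gamma=\Gamma(\theta)$. On $\mathcal E$, outside an event of probability $\delta/4$, the following holds for all $t<T$. If both heads are admissible at time $t$ and*

$$\max_q(1-p_q)\le\Gamma\sum_qp_q(1-p_q),\tag{14}$$

*then $\|\alpha(t+1)-\alpha^*\|\le\big(\|\alpha(t)-\alpha^*\|-\frac\lambda C\min_qp_q(1-p_q)\big)_+$.*

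*Proof.* Let $J(\alpha)$ be the batch average of (5). Its gradient at $\alpha^*$ is $-\frac1B\sum_n(m_n,\tilde m_n)$, where for each prompt

$$m=\sum_{j\ne q}\pi_j(\pi_q-\pi_j),\qquad\tilde m=\sum_{j\ne q}\pi_j(\tilde\pi_q-\tilde\pi_j).$$

Put $w_n=1-p_{q_n}$, $w^*=\max_q(1-p_q)$ and $Q=\sum_np_{q_n}w_n$. By (13), $\pi_j\le e^{-\theta/4}\pi_q$ for $j\ne q$. Hence $\sum_nm_n\ge Q/C$.

*The other head.* Let $\sigma_{n\ell}$ be the softmax weights given by the first line of (13) for head 2, with the error dropped. They do not involve the $\mu$-classes of the context. We have $\tilde\pi_q\le e^{12\rho}S_n$, where $S_n=\sum_\ell\sigma_{n\ell}\mathbf 1\{j_{n\ell}=q_n\}$. For $j\ne q$, the mass $\pi_j$ is within a factor $e^{\pm14\rho}$ of $w_n/(M-1)$. Therefore

$$\tilde m_n\le\frac{w_n}{M-1}\big(e^{26\rho}MS_n-e^{-14\rho}\big).$$

Condition on the past and on all of the batch except the $\mu$-classes of its contexts. Then $\sum_nw_nS_n$ is a sum of independent variables in $[0,w^*]$. By Chernoff's bound, with probability at least $1-e^{-u}$,

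$$\sum_nw_nS_n\le\frac{1+\rho}M\sum_nw_n+\frac{w^*u}\rho.\tag{15}$$

A union bound over steps and heads costs $2Te^{-u}=\delta/4$. Now $Q\ge\frac1M\sum_nw_n$ because $p_q\ge1/M$, and $Q\ge Bw^*/(2M\Gamma)$ by (8) and (14). Taking $\rho$ small and then $K$ large,

$$\sum_n\tilde m_n\le\frac{C\rho}M\sum_nw_n+\frac{Cw^*u}\rho\le C\Big(\rho+\frac\Gamma{\rho K}\Big)Q\le\frac12\sum_nm_n.$$

*The projection step.* Put $\bar m=\frac1B\sum_nm_n$. Every $\alpha'\in\mathcal V$ has $0\le\alpha_2'\le1-\alpha_1'$, so

$$\langle\nabla J(\alpha^*),\alpha'-\alpha^*\rangle\ge\tfrac12\bar m(1-\alpha_1')\ge\tfrac13\bar m\|\alpha'-\alpha^*\|.$$

The Hessian of $J$ is constant and positive semidefinite, with trace at most 2. Thus $I-\lambda\nabla^2J$ is nonexpansive. For $\alpha=\alpha(t)$ and $\alpha'=\alpha(t+1)$, the projection inequality gives

$$\|\alpha'-\alpha^*\|^2\le\langle\alpha-\lambda\nabla J(\alpha)-\alpha^*,\alpha'-\alpha^*\rangle\le\big(\|\alpha-\alpha^*\|-\tfrac13\lambda\bar m\big)\|\alpha'-\alpha^*\|.$$

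Since $\bar m\ge Q/(CB)$, the claim follows. ∎

From now on, statements about the trajectory are made on $\mathcal E$ and the event (15).

**Lemma 3 (Phase I).** *At a deterministic time $T_1\le CM/\lambda$, the values are specialized and $\|A(T_1)-A(0)\|\le C/K$.*

*Proof.* Suppose both heads are within distance $\rho$ of their initializations. Then they are admissible, $p_q(1-p_q)\asymp1/M$, and (14) holds. By Lemma 2, each step reduces $\|\alpha-\alpha^*\|$ by at least $\lambda/(CM)$ until it is zero.

All scores are bounded, so every $\mu$-class and every $e$-class has attention mass $O(1/M)$. The two residual vectors $r,r'$ in (5) have $\ell_1$-norm at most 2. If $\sigma_\ell$ are head 1's token weights, the derivatives of (5) in its scores have total absolute value at most

$$2\sum_\ell\sigma_\ell\big(|r_{j_\ell}|+|r'_{i_\ell}|\big)\lesssim1/M.$$

So each step moves $A$ by $O(\eta/M)$. Over $T_1=\lceil CM/\lambda\rceil$ steps the total is $O(\eta/\lambda)\le C/K\le\rho$. The supposition therefore persists through $T_1$, by induction. ∎

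### A.6 Attention progress

For $t\ge T_1$, put $s_t=\eta(t-T_1)/M$.

**Lemma 4.** *Suppose the values are specialized and $A$ is admissible at times $T_1,\dots,t-1$. Then every $a_q$ increases on $[T_1,t]$. With an absolute constant $C_1$,*

$$s_t/C_1-(M-1)e^{1-\theta}\le o_q(t)^2\le C(1+s_t),\tag{16}$$

$$\frac\eta M\sum_{t'=T_1}^{t-1}\bar g(t')\le C\log(M+s_t),\qquad\frac\eta M\sum_{t'=T_1}^{t-1}\overline{g^2}(t')\le C.\tag{17}$$

*Proof.* By (7), (8) and Lemma 1(a), one step changes $a_q$ by

$$\Delta a_q=\frac M{M-1}\,\frac\eta B\sum_{n:q_n=q}h_q^{(n)}\asymp\frac\eta Mg_q,$$

with absolute constants. In particular $0<\Delta a_q\le1$.

Let $\Phi(a)=o^2-1/o$. Then $\Phi'=2o^2+1/o\asymp(1+o)^3/o=1/g$, and $\Phi'$ changes by a factor at most $e^2$ on a unit interval. Each step therefore increases $\Phi(a_q)$ by an amount $\asymp\eta/M$, again with absolute constants. Since $|a_q(T_1)-\theta|\le1$ and $\Phi\le o^2\le\max\{1,\Phi+1\}$, we obtain (16).

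For (17), telescope $\frac\eta Mg_q\lesssim\Delta a_q$ and $\frac\eta Mg_q^2\lesssim p_q(1-p_q)\Delta a_q\lesssim\Delta p_q$. ∎

Call $t$ *early* if $s_t\le C_2M$, and *late* otherwise. For a large enough $C_2=C_2(\theta)$, (16) and $a_q\ge0$ give, for all $q$,

$$\text{early: }\ 1/M\le o_q\le C\sqrt M,\qquad\qquad\text{late: }\ o_q\asymp\sqrt{s_t}\ \text{ and }\ o_q\ge2e^{\theta+2}.\tag{18}$$

Condition (14) holds in both cases. At early times $p_q(1-p_q)\gtrsim1/M$, and at late times $p_q\ge1/2$.

### A.7 Control of non-signal attention scores

Let $\mathbb I$ be the indicator that all counts $N_j$ of a prompt are within a factor $e^{\pm\rho}$ of $L/M$. Expressions multiplied by $\mathbb I$ are read as zero when $\mathbb I=0$.

**Lemma 5 (Drift of the potential).** *If $A$ is admissible and satisfies (18), then for a fresh prompt*

$$\mathbb E\big[\mathbb I\langle G,U\rangle\big]\le\frac{C\bar g}L+C\,\mathbf 1\{\text{early}\}\Big(\frac{1+\omega M}{M^2}V+\mathbf 1\{M>M_0\}\frac{\bar g\log M}{M^{3/2}}\Big).$$

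*Proof.* Split $\phi_\ell^\top U\phi=v_{j_\ell}+\psi_\ell$, where $v\in\mathbb R^M$ is the first block of $U\phi$.

**Step 1: Average within classes.** Condition on the query and on the $\mu$-classes of the context, with $\mathbb I=1$. The pairs $(\zeta_\ell,\psi_\ell)$ are i.i.d. and bounded. By (6), their second moments are $O(1/M)$. Put

$$w_\ell=e^{\zeta_\ell+\psi_\ell},\qquad X_\ell=w_\ell\big(\psi_\ell-\mathbb E[w\psi]/\mathbb Ew\big).$$

Then $w_\ell\asymp1$, $\mathbb EX_\ell=0$, and both have variance $O(1/M)$. Their averages $\bar w_j,\bar X_j$ over class $j$ therefore have variance $O(1/L)$. Define $\xi_j=\log(\bar w_j/\mathbb Ew)$ and $\chi_j=\bar X_j/\bar w_j$. Using Cauchy–Schwarz for the last bound,

$$\mathbb E\xi_j^2+\mathbb E\chi_j^2\lesssim\frac1L,\qquad|\mathbb E\chi_j|=\Big|\mathbb E\,\bar X_j\Big(\frac1{\bar w_j}-\frac1{\mathbb Ew}\Big)\Big|\lesssim\frac1L.\tag{19}$$

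By (12), up to a common shift,

$$z=z^0+v+v',\qquad z^0=b_q\mathbf e_q+(\log N_j)_j,\qquad v'=\frac{1-\omega}Md+\xi.$$

Also $\hat\phi_j^\top U\phi=v_j+\chi_j+\text{const}$. Since the entries of $h$ sum to zero, (7) gives

$$\langle G,U\rangle=\langle h(z^0),v+\chi\rangle+\langle h(z)-h(z^0),v+\chi\rangle.\tag{20}$$

Lemma 1 applies on the whole segment from $z^0$ to $z$, with $a=a_q$ and $r=\theta+2$. At late times, (18) ensures that part (c) applies too.

**Step 2: The first term of (20).** The vector $z^0$ is fixed under the conditioning of Step 1. By (19) and Lemma 1(a), $\langle h(z^0),\chi\rangle$ contributes $O(\bar g/L)$ to the expectation.

Let $H(a)=\mathbb E[\mathbb I\,h_q(a\mathbf e_q+(\log N_j)_j)]$, which does not depend on $q$. The counts are exchangeable and independent of the query. Hence $\mathbb E[\mathbb I\,h(z^0)\mid\phi]=\frac M{M-1}H(b_q)\mathbf u_q$. By (11), $\mathbb E[\langle\mathbf u_q,v\rangle\mid q]=\langle U,E_q\rangle=\omega d_q$. Thus

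$$\mathbb E\big[\mathbb I\langle h(z^0),v\rangle\big]=\frac\omega{M-1}\sum_qH(b_q)d_q.$$

**Step 3: The second term of (20).** This term equals $-(v+v')^\top\mathsf H(v+\chi)$, where $\mathsf H$ is the average Hessian of $f_q$ on the segment. By Lemma 1(b), it is at most

$$-v^\top\mathsf Hv+Cg_q\big([v]_q[v']_q+[v]_q[\chi]_q+[v']_q[\chi]_q\big)\le Cg_q\big(\mathbf 1\{\text{early}\}[v]_q^2+[v']_q^2+[\chi]_q^2\big).$$

At late times we used Lemma 1(c) and Young's inequality to absorb the factors $[v]_q$.

Expanding around the mean entry of $v$ gives $[v]_q^2\le2\langle\mathbf u_q,v\rangle^2+\frac2M\|v\|^2$. By (6), $\mathbb E\|v\|^2\le4V/M$. Given $q$, the variable $\langle\mathbf u_q,v\rangle$ has mean $\omega d_q$ and variance at most $\frac4M\|U^\top\mathbf u_q\|^2$. Since $\sum_q\mathbf u_q\mathbf u_q^\top$ is a projection, $\sum_q\|U^\top\mathbf u_q\|^2\le V$. Therefore

$$\mathbb E[v]_q^2\le(2\omega M+16)V/M^2.$$

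Combining these estimates with (19) and $g_q\le1$,

$$\mathbb E\big[\mathbb I\langle G,U\rangle\big]\le\frac{C\bar g}L+C\,\mathbf 1\{\text{early}\}\frac{1+\omega M}{M^2}V+\Xi,$$

$$\Xi:=\frac\omega{M-1}\sum_qH(b_q)d_q+\frac{C(1-\omega)^2}{M^3}\sum_qg_q[d]_q^2.$$

**Step 4: Bound $\Xi$.** If $M\le M_0$, then $\omega=1$ and all $b_q$ are equal, so $\Xi=0$. Otherwise $\omega=M^{-3/2}\le1/2$ and $(1-\omega)d_q=b_q-\bar b$, where $\bar b$ is the mean of the $b_q$.

At early times, (18) gives $|d_q|\lesssim\log M$. Since $0\le H(b_q)\lesssim g_q$, we get $\Xi\lesssim\bar gM^{-3/2}\log M$.

At late times, (18) gives $g(a)\asymp\bar g$ for all $a$ between $\min_q b_q$ and $\max_q b_q$. On this interval $H'\le-\bar g/C$, by Lemma 1(c) in direction $\mathbf e_q$ and $\mathbb E\,\mathbb I\ge1/2$. Hence

$$\sum_qH(b_q)d_q=\sum_q\big(H(b_q)-H(\bar b)\big)d_q\le-\bar g\|d\|^2/C.$$

Since $\sum_q[d]_q^2\le4\|d\|^2$, we obtain $\Xi\le\bar g\|d\|^2(CM^{-3}-M^{-5/2}/C)$. This is nonpositive once $M_0$ is large. ∎

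### A.8 The Phase-II induction

**Proposition 1.** *With probability at least $1-\delta$, the event $\mathcal E$ holds, and at every time $t\in[T_1,T]$ the values are specialized and both heads are admissible.*

*Proof.* **Noise.** If $A(t)$ is admissible, let $Y_t$ be the sum of $\mathbb I\langle G,U\rangle$ over batch $t$, with $G$ given by (7). Otherwise let $Y_t=0$. By Lemma 1(a), applied as in Step 1 above, prompt $n$ contributes $O(g_{q_n})$.

Given the past, $Y_t$ is a sum of independent terms, namely prompts or blocks. Each is $O(M)$, and their total variance is $O(B\overline{g^2})$. To check this for a block, note that its prompts are independent given $\varsigma$. For centered functions $F_1,F_2$ on $[M]$ and $q\ne j$,

$$\mathbb E\,F_1(\varsigma(q))F_2(\varsigma(j))=-\frac1{M(M-1)}\sum_iF_1(i)F_2(i).$$

So correlations within a block are at most $1/(M-1)$ in absolute value, and they at most double the variance.

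Write $\mathbb E_t$ for expectation given the past. Since $\eta\le1/K$ and $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E_t\exp\Big(\frac\eta M(Y_t-\mathbb E_tY_t)-\frac{C\eta^2B}{M^2}\overline{g^2}(t)\Big)\le1.$$

Apply Markov's inequality to the running product, with a union bound over times and heads. Outside an event of probability $\delta/4$, for all $t\le T$,

$$\frac\eta B\sum_{t'=T_1}^{t-1}(Y_{t'}-\mathbb E_{t'}Y_{t'})\le\frac{C\eta^2}M\sum_{t'=T_1}^{t-1}\overline{g^2}(t')+\frac{Mu}B.\tag{21}$$

The events $\mathcal E$, (15) and (21) hold together with probability at least $1-\delta$. The rest of the proof is deterministic.

**Induction.** Lemma 3 gives the claim at $T_1$. Assume it at times $T_1,\dots,t-1$. By Lemma 4, (18) holds at those times and $a_q(t)\ge\theta/2$. By Lemma 2, the values remain specialized at time $t$. It remains to show $V(t)\le\rho^2$.

By (7), each of these steps has the form $\Delta A=\frac\eta B\sum_n\mathbf v_n\phi^{(n)\top}$ with $\|\mathbf v_n\|\lesssim g_{q_n}$. Apply Cauchy–Schwarz to each column, over the prompts whose query is nonzero in that coordinate. Each query has at most four nonzero entries, so (8) yields

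$$\|\Delta A\|^2\le\frac{\eta^2}{B^2}\cdot\frac{4B}M\cdot4\sum_n\|\mathbf v_n\|^2\lesssim\frac{\eta^2}M\overline{g^2}.$$

On $\mathcal E$, the step at time $t'$ satisfies $\langle U,\Delta A\rangle=\frac\eta BY_{t'}$. Under either batch design, $\frac1B\mathbb E_{t'}Y_{t'}$ is the expectation in Lemma 5. Sum (11) over time, and use Lemma 5, (21) and (17):

$$\begin{aligned}V(t)\le{}&V(T_1)+C\Big(\eta+\frac{Mu}B+\frac{M\log(M+T)}L\Big)+C\,\mathbf 1\{M>M_0\}\frac{\log^2M}{\sqrt M}\\&+\frac{C\eta(1+\omega M)}{M^2}\sum_{\substack{T_1\le t'<t\\t'\text{ early}}}V(t').\end{aligned}$$

The same inequality holds at all earlier times. Its first two terms total at most $C/K$, by Lemma 3 and (3). There are at most $C_2M^2/\eta+1$ early times, so Gronwall's inequality gives

$$V(t)\le e^{C(1+\omega M)}\Big(\frac CK+C\,\mathbf 1\{M>M_0\}\frac{\log^2M}{\sqrt M}\Big).$$

If $M>M_0$, then $\omega M\le1$. We can therefore choose $M_0$ so that the second term contributes at most $\rho^2/2$. For every $M$ we have $\omega M\le M_0$, so we can then choose $K$ so that the first term contributes at most $\rho^2/2$. Hence $V(t)\le\rho^2$. ∎

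### A.9 Proof of Theorem 1

Work on the event of Proposition 1, and take $C_*=e^2C_1$. Since $T_1\le KM/\lambda$, (4) and (16) give $o_q(T)^2\ge e^2/\epsilon$ for every $q$. By (13), every regular prompt satisfies

$$1-\pi_q\le e(1-p_q)\le e/o_q\le\sqrt\epsilon.$$

The values are specialized, so the first term of (5) is $\frac12\|\mathbf e_q-\pi\|^2\le(1-\pi_q)^2\le\epsilon$. Head 2 gives the same bound for the second term. The prompt loss is thus at most $2\gamma^2\epsilon$ for every task, which proves (ii). All training prompts are regular on $\mathcal E$, so (i) follows.

Finally, consider any prompt with $N_q\ge L/(2M)$. The first line of (13) gives

$$1-\pi_q\le2Me^{-a_q+\theta/2+12\rho}\le4e^{1+\theta/2}/o_q,$$

which proves the variant in Remark 2. ∎
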